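# Principal components of matrix-product operators: area law and efficient computation up to the Ramanujan bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a spectral gap a matrix-product operator (MPO) needs for its principal component, *i.e.* its leading eigenvector, to be weakly entangled and efficiently computable. For a Hermitian MPO of fixed bond dimension $\chi$, we prove an area law and give a polynomial-time classical algorithm whenever the gap, relative to the width of the spectrum, exceeds $\gamma_c(\chi)=[(\sqrt\chi-1)/(\sqrt\chi+1)]^2$ by a fixed margin. Conversely, when $\chi-1$ is a prime congruent to $1$ modulo $3$, we construct MPOs on arbitrarily long qutrit chains with relative gap at least $\gamma_c(\chi-1)$ and a maximally entangled principal component. At the same gap and bond dimension, with local dimension polynomial in the chain length, estimating single-site observables of the principal component is NP-hard under randomized reductions. For density operators, these results place both thresholds at a ratio $(4+o(1))/\sqrt\chi$ between the two largest eigenvalues. For qubits, hardness holds at every fixed ratio with a larger constant bond dimension.

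---

Matrix-product operators (MPOs) give compact descriptions of mixed states in one dimension [1], and can now be inferred from large experiments. Votto *et al.* [2] learned an MPO $\sigma$ for a noisy 96-qubit state from randomized measurements. They then extracted its principal component by applying the density-matrix renormalization group (DMRG) to $-\sigma$. This eigenvector can be much closer to the ideal state than $\sigma$ itself [3], and it is also the target of virtual distillation [4]. Computing it from an MPO promises error mitigation even when its eigenvalue is exponentially small in the system size.

This use of DMRG presumes that the principal component is close to a matrix-product state (MPS), and that the MPS can be found. For local Hamiltonians, any constant gap guarantees both properties [5, 6]. However, $-\sigma$ is not a sum of local terms, so these theorems do not apply. The same issue arises for transfer matrices of two-dimensional tensor networks, whose leading eigenvectors are routinely approximated by MPSs.

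In this Letter, we show that for general MPOs both properties require a gap above a threshold, which is set by the Ramanujan bound of spectral graph theory. For infinitely many bond dimensions, we locate it to within one unit of the bond dimension.

We consider a Hermitian operator on $N$ sites of dimension $d$,

$$\sigma=\sum_{\{s_j\},\{s_j'\}}M^{(1)}_{s_1,s_1'}\cdots M^{(N)}_{s_N,s_N'}\,|\{s_j\}\rangle\langle\{s_j'\}|, \tag{1}$$

with open boundaries and bond dimension at most $\chi$, where $\chi\ge2$. Its eigenvalues are $\Lambda_0>\Lambda_1\ge\dots\ge\Lambda_{\min}$, and its principal component is $|\psi_0\rangle$. We define the relative gap and the threshold function

$$\gamma=\frac{\Lambda_0-\Lambda_1}{\Lambda_0-\Lambda_{\min}},\qquad \gamma_c(x)=\left(\frac{\sqrt x-1}{\sqrt x+1}\right)^2 . \tag{2}$$

For a density operator, $\gamma\ge1-\Lambda_1/\Lambda_0$.

Our positive result adapts approximate ground-state projectors [7, 8] and the algorithms built on them [6, 9, 10]. Our main contribution is to show that the condition they lead to is essentially optimal. The closest earlier obstruction is due to Aharonov *et al.* [11], who used quantum expanders [12, 13] to single out a maximally entangled state with an operator of constant Schmidt rank. That construction controls one cut between two arbitrarily large subsystems, whereas we need the same optimal bond dimension at every cut of a chain of qutrits. Earlier hardness results concern MPS ground states with inverse-polynomial gaps [14], or MPO positivity without a gap promise [15].

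*Area law and algorithm—* Above the threshold, no further assumption is needed.

**Theorem 1.** *Let $\gamma\ge\gamma_c(\chi^{1+\delta})$ for some $0<\delta\le1$.*

*(a) Across every cut, the entanglement entropy of $|\psi_0\rangle$ is at most $2\log_2\chi+4/\delta+O(1)$.*

*(b) Given the tensors, $\delta$ and $0<\varepsilon<1/2$, a randomized classical algorithm outputs, with probability at least $0.9$, a normalized MPS $|\phi\rangle$ with $|\langle\phi|\psi_0\rangle|^2\ge1-\varepsilon$. It uses $\mathrm{poly}(\chi)\,(Nd/\varepsilon)^{O(1/\delta)}$ operations.*

We count arithmetic operations, treating singular-value decompositions and Gaussian sampling as exact. For fixed $\chi$, every fixed $\gamma>\gamma_c(\chi)$ is covered.

The threshold comes from a competition between two rates. A polynomial $K$ of degree $k$ in $\sigma$ has bond dimension $O(\chi^k)$. At gap $\gamma_c(x)$, a Chebyshev polynomial suppresses the weight of all other eigenvectors by $O(x^{-k})$. The suppression wins when $x>\chi$.

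The algorithm grows a vector from left to right. At each site it ($i$) applies the left halves of $K$ to the current vector, ($ii$) adds a site and draws a random vector from the resulting subspace, and ($iii$) truncates its bonds. It needs no initial state. We prove Theorem 1 in Apps. A and B.

*Volume-law principal components—* One extra unit of bond dimension can already produce maximal entanglement.

**Theorem 2.** *Let $p\equiv1\pmod3$ be prime, and let $N$ be even.*

*(a) There is a Hermitian MPO on $N$ qutrits with $\chi=p+1$ and $\gamma\ge\gamma_c(p)$, whose principal component consists of maximally entangled pairs between sites $j$ and $N+1-j$. There is also a density operator with the same eigenvectors, $\chi=p+2$, and $1-\Lambda_1/\Lambda_0\ge\gamma_c(p)$.*

*(b) The same bound on $\gamma$ and the same half-chain entropy $(N/2)\log_23$ hold for a Hermitian MPO with $d=6$ and $\chi=2p+2$, built from one repeated tensor and two boundary vectors, all independent of $N$.*

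The construction uses integer quaternions of norm $p$, which generate the Ramanujan graphs of Lubotzky, Phillips and Sarnak [16]. Moving such a quaternion past one of norm $3$ gives another pair of the same kind. This exchange rule is a finite automaton [17], and related automata are known to generate Ramanujan graphs [18]. We use the rule as an MPO tensor, with norm-$p$ quaternions on the bonds and norm-$3$ quaternions on the sites.

With suitable boundary phases, each half of the chain carries an irreducible representation. Schur's lemma then makes the principal component maximally entangled. Its eigenvalue is $p+1$, and all others lie in $[-2\sqrt p,2\sqrt p]$, so that

$$\gamma\ge\frac{p+1-2\sqrt p}{p+1+2\sqrt p}=\gamma_c(p). \tag{3}$$

The proof is in Apps. C and D.

Part (b) applies to transfer matrices. Numerical work has found families in which the opening of a gap accompanies the onset of an area law [19]. Our example shows that a gap alone does not imply an area law, even for a Hermitian transfer matrix with a uniform bulk.

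*Computational hardness—* Large entanglement rules out an MPS description, but not other algorithms. We therefore consider a weaker task: given a density operator as an MPO, estimate the expectation value of a single-site projector in $|\psi_0\rangle$ to within $1/3$.

**Theorem 3.** *This task is NP-hard under randomized reductions with each of the following promises.*

*(a) $\chi=p+2$ and $1-\Lambda_1/\Lambda_0\ge\gamma_c(p)$, for any fixed prime $p\equiv1\pmod3$, with $d=\mathrm{poly}(N)$. For Hermitian inputs, hardness holds with $\chi=p+1$ and $\gamma\ge\gamma_c(p)$.*

*(b) $d=2$ and $\Lambda_1/\Lambda_0\le r$, for any fixed $0<r\le1/2$, with a constant $\chi=r^{-O(1)}$.*

*(c) $d=2$ and $\Lambda_1/\Lambda_0\le\chi^{-1/2+\delta}$, for any fixed $0<\delta<1/2$, with $\chi=\mathrm{poly}(N)$.*

The proof is in App. E. In particular, quantum computers cannot solve these cases efficiently unless $\mathrm{NP}\subseteq\mathrm{BQP}$.

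The algorithm of Theorem 1 is polynomial in $d$, so part (a) matches it. Indeed, $1-\gamma_c(\chi)=(4+o(1))/\sqrt\chi$, and the ratio of consecutive primes congruent to $1$ modulo $3$ tends to one. This gives the asymptotic threshold as $\chi\to\infty$. The algorithm is also polynomial in $\chi$ when $\Lambda_1/\Lambda_0\le\chi^{-1/2-\delta}$, so part (c) shows that the exponent $1/2$ is optimal for qubits.

*Application: quantum error mitigation—* The experiment of Ref. [2] used $\chi=4$ and $\chi=8$, for which $\gamma_c=1/9$ and $\gamma_c\simeq0.228$. For density operators, Theorem 1 then covers every fixed ratio $\Lambda_1/\Lambda_0$ below $8/9$ and $0.77$, respectively. Through Eq. (2), it also applies to a learned MPO that is not exactly positive.

These conditions are compatible with extensive noise. Consider independent bit flips with probabilities $q_j<1/2$ on $|0\rangle^{\otimes N}$, followed by a unitary circuit. Then $\Lambda_0=\prod_j(1-q_j)$ can be exponentially small, while $\Lambda_1/\Lambda_0=\max_jq_j/(1-q_j)$. Our guarantee concerns the sweep described above, not standard DMRG, and we have not evaluated $\gamma$ on the data of Ref. [2].

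The approximate factorization of purities assumed in Ref. [2] does not lower the threshold. To see this, double the local dimension in Theorem 2(a) or 3(a), and extend the operator $A$ of Apps. D and E by zero. Then $A$ is bounded and is supported on a fraction $2^{-N}$ of the Hilbert space. Every marginal of $\sigma\propto A+2\sqrt p\,\mathbb I$ has the purity of a maximally mixed state up to a factor $1+O(2^{-N})$, while $|\psi_0\rangle$ and the gap bound are unchanged.

*Conclusions and outlook—* A gap and a bond dimension guarantee an area law and an efficient algorithm up to the Ramanujan bound, and essentially no further. Our results leave open the window $\gamma_c(\chi-1)<\gamma\le\gamma_c(\chi)$, and the precise computational threshold when both $d$ and $\chi$ are fixed. It would also be useful to know whether full-rank noise on every site restores an area law at smaller gaps.

## References

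[1] F. Verstraete, J. J. García-Ripoll, and J. I. Cirac, Phys. Rev. Lett. **93**, 207204 (2004).

[2] M. Votto, M. Ljubotina, C. Lancien, J. I. Cirac, P. Zoller, M. Serbyn, L. Piroli, and B. Vermersch, arXiv:2507.12550.

[3] B. Koczor, New J. Phys. **23**, 123047 (2021).

[4] W. J. Huggins *et al.*, Phys. Rev. X **11**, 041036 (2021).

[5] M. B. Hastings, J. Stat. Mech. P08024 (2007).

[6] Z. Landau, U. Vazirani, and T. Vidick, Nat. Phys. **11**, 566 (2015).

[7] I. Arad, Z. Landau, and U. Vazirani, Phys. Rev. B **85**, 195145 (2012).

[8] I. Arad, A. Kitaev, Z. Landau, and U. Vazirani, arXiv:1301.1162.

[9] I. Arad, Z. Landau, U. Vazirani, and T. Vidick, Commun. Math. Phys. **356**, 65 (2017).

[10] N. Abrahamsen, arXiv:2004.02850.

[11] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, Proc. FOCS (2014), p. 246.

[12] M. B. Hastings, Phys. Rev. A **76**, 032315 (2007).

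[13] A. W. Harrow, Quantum Inf. Comput. **8**, 715 (2008).

[14] N. Schuch, J. I. Cirac, and F. Verstraete, Phys. Rev. Lett. **100**, 250501 (2008).

[15] M. Kliesch, D. Gross, and J. Eisert, Phys. Rev. Lett. **113**, 160503 (2014).

[16] A. Lubotzky, R. Phillips, and P. Sarnak, Combinatorica **8**, 261 (1988).

[17] Y. Glasner and S. Mozes, Geom. Dedicata **111**, 43 (2005).

[18] I. Bondarenko, R. Grigorchuk, and A. Vdovina, *Ramanujan subshifts*, preprint (2026).

[19] Y.-C. Wang, S. J. Garratt, and E. Altman, arXiv:2605.04026.

[20] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures* (Birkhäuser, 1994), Ch. 7.

[21] J. Voight, *Quaternion Algebras* (Springer, 2021), Ch. 28.

[22] L. G. Valiant and V. V. Vazirani, Theor. Comput. Sci. **47**, 85 (1986).

[23] G. A. Margulis, Probl. Peredachi Inf. **9**(4), 71 (1973).

[24] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)* (Cambridge University Press, 2008), Ch. 1.

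[25] J. Naor and M. Naor, SIAM J. Comput. **22**, 838 (1993).

---

# Supplemental Materials

## Appendix A: Area law

In this section we construct the polynomial filter and prove Theorem 1(a). We write $W=\Lambda_0-\Lambda_{\min}$.

### 1. Polynomial filter

Let $x>1$ and $e_-<e_+<\Lambda_0$. We call $[e_-,e_+]$ *$x$-separating* if it contains every eigenvalue except $\Lambda_0$, and

$$g=\frac{\Lambda_0-e_+}{\Lambda_0-e_-}\ge\gamma_c(x).$$

The affine map from this interval onto $[-1,1]$ sends $\Lambda_0$ to

$$\frac{1+g}{1-g}\ge\frac{x^{1/2}+x^{-1/2}}2 .$$

The Chebyshev polynomial $T_k$ is at least $x^{k/2}/2$ at this point, and has modulus at most one on $[-1,1]$. Hence $T_k[(2\sigma-e_+-e_-)/(e_+-e_-)]$ is proportional to

$$K_k=|\psi_0\rangle\langle\psi_0|+R_k,\qquad R_k|\psi_0\rangle=0,\qquad\|R_k\|^2\le\Delta_k=4x^{-k}, \tag{A1}$$

with $R_k$ Hermitian. It is an MPO of bond dimension at most $1+\chi+\dots+\chi^k\le D_k=2\chi^k$.

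### 2. Schmidt coefficients

Take $x=\chi^{1+\delta}$. The interval $[\Lambda_{\min},\Lambda_0-\gamma_c(x)W]$ is $x$-separating. For $k_0=\lceil4/(\delta\log_2\chi)\rceil$ we have $\chi^{\delta k_0}\ge16$, and therefore $D_{k_0}\Delta_{k_0}\le1/2$.

We follow the bootstrapping argument of Ref. [7]. Fix a cut, with Schmidt coefficients $\mu_1\ge\mu_2\ge\dots$ of $|\psi_0\rangle$. Let $|\phi\rangle$ be a unit product vector with $\langle\psi_0|\phi\rangle=\mu_1$. Since $K_k|\phi\rangle$ has Schmidt rank at most $D_k$,

$$\mu_1=\langle\psi_0|K_k|\phi\rangle\le\mu_1\sqrt{D_k}\,\|K_k\phi\|\le\mu_1\sqrt{D_k(\mu_1^2+\Delta_k)} .$$

At $k=k_0$ this gives $\mu_1^2\ge1/(4\chi^{k_0})$. Comparing $|\psi_0\rangle$ with $K_k|\phi\rangle/\mu_1$, we obtain for $k\ge k_0$

$$\sum_{i>2\chi^k}\mu_i^2\le\frac{\Delta_k}{\mu_1^2}\le16\chi^{k_0-(1+\delta)k}\le\chi^{k_0-k}.$$

Set $B_0=2\chi^{k_0+1}\le2^{1+4/\delta}\chi^2$. For $B\ge B_0$, choosing $k$ with $2\chi^k\le B<2\chi^{k+1}$ yields

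$$\sum_{i>B}\mu_i^2\le B_0/B . \tag{A2}$$

This bound is trivial for $B<B_0$.

Finally, draw $i$ with probability $\mu_i^2$, and let $J=\lceil i/B_0\rceil$. Equation (A2) gives $\Pr(J>n)\le1/n$. The entropy of $J$ is thus at most $\mathbb E\log_2[J(J+1)]=O(1)$. Given $J$, the index $i$ takes at most $B_0$ values. The entanglement entropy is therefore at most $\log_2B_0+O(1)$, which proves Theorem 1(a).

## Appendix B: Sweeping algorithm

We first analyze one sweep, assuming that a separating interval is known. We then remove this assumption.

### 1. Analysis of one sweep

Suppose we know a $\chi^{1+\delta/2}$-separating interval. Put $\tau=1/(40N)$ and $\varepsilon'=\varepsilon/40$. Let $k$ be the least integer with $64d\chi^{-k\delta/2}\le\tau^2\varepsilon'$. We drop the index $k$ from $K_k,D_k,\Delta_k$, and define

$$\nu^2=\frac{\tau^2}{8dD},\qquad B=\left\lceil\frac{4N^2B_0}{\nu^2}\right\rceil,\qquad B_*=\left\lceil\frac{4N^2B}{\nu^2}\right\rceil . \tag{B1}$$

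Then $\Delta/\nu^2\le\varepsilon'$, and both $D$ and $B_*$ are at most $\mathrm{poly}(\chi)(Nd/\varepsilon)^{O(1/\delta)}$. The algorithm needs $K$ only up to a scalar.

For a vector $v$ on the first $j$ sites, let $f(v)=\|(\langle v|\otimes\mathbb I)|\psi_0\rangle\|$. We maintain an MPS $v_j$ with

$$\|v_j\|\le1,\qquad f(v_j)\ge\nu,\qquad\text{bond dimension at most }B_*. \tag{B2}$$

We start from the scalar $v_0=1$, and obtain $v_{j+1}$ in three steps.

*Filtering.* Cut the MPO after site $j$, so that $K=\sum_{\alpha=1}^DL_\alpha\otimes L'_\alpha$. Define

$$V=\mathrm{span}\{L_\alpha v_j\}\otimes\mathbb C^d,$$

with $V=\mathbb C^d$ for $j=0$. This space has dimension at most $dD$.

Choose a unit vector $u$ with $\langle\psi_0|v_j\otimes u\rangle=f(v_j)$. The vector $K(v_j\otimes u)/f(v_j)$ lies in $V$ tensored with the remaining sites. By Eq. (A1), it is within $\sqrt\Delta/\nu$ of $|\psi_0\rangle$. The projector $P_V$ onto $V$ therefore satisfies $\|P_V\psi_0\|^2\ge1/2$.

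*Sampling.* Draw a standard complex Gaussian vector $\xi\in V$. Diagonalizing the compression to $V$ of the reduced state of $|\psi_0\rangle$ gives $f(\xi)^2=\sum_iq_i|\xi_i|^2$. Here $q_i\ge0$, $\sum_iq_i\ge1/2$, and the $|\xi_i|^2$ are independent exponential variables of mean one. Markov's inequality gives

$$\Pr\left[f(\xi)^2\le\frac\tau2\right]\le e\,\mathbb E\,e^{-2f(\xi)^2/\tau}=e\prod_i\frac1{1+2q_i/\tau}\le e\tau,$$

and also $\Pr[\|\xi\|^2>dD/\tau]\le\tau$. With probability at least $1-4\tau$, the unit vector $v=\xi/\|\xi\|$ thus satisfies $f(v)\ge2\nu$.

*Truncation.* At each internal cut of $v$ in turn, keep the $B_*$ largest Schmidt components, without renormalizing. Each truncation can be realized by a projector on either side of its cut. It therefore increases neither the norm nor any other Schmidt rank. Call the result $v_{j+1}$.

Fix a unit vector $u'$ with $\langle\psi_0|v\otimes u'\rangle=f(v)$. The part $\zeta$ discarded at a given cut has norm at most one, and its Schmidt coefficients there are at most $B_*^{-1/2}$. The same holds for $\zeta\otimes u'$.

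Split $|\psi_0\rangle$ into its $B$ leading Schmidt components, whose coefficients sum to at most $\sqrt B$, and a remainder bounded by Eq. (A2). This gives

$$|\langle\psi_0|\zeta\otimes u'\rangle|\le\sqrt{B/B_*}+\sqrt{B_0/B}\le\nu/N .$$

Summing over the cuts, we obtain $f(v_{j+1})\ge\nu$, which restores Eq. (B2).

All $N$ steps succeed with probability at least $1-4N\tau=0.9$. We output the normalized MPS $Kv_N$, whose infidelity is then at most $\Delta/\nu^2\le\varepsilon'$.

The vectors $u,u'$ appear only in the analysis. The algorithm itself computes Gram matrices, linear combinations and truncations of MPSs, at cost $\mathrm{poly}(N,d,D,B_*)$.

### 2. Locating the spectrum

Compute $c=\mathrm{tr}[\sigma]/d^N$ and $h=\|\sigma-c\mathbb I\|_2$ by contracting the MPO. Since $c\in[\Lambda_{\min},\Lambda_0]$, we have $d^{-N/2}h\le W\le2h$. Among $O(N\log d)$ values $W'=2^{1-i}h$, one satisfies $W\le W'<2W$.

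Let $\gamma_1=\gamma_c(\chi^{1+\delta})$, $\gamma_2=\gamma_c(\chi^{1+\delta/2})$, and $\eta=(\gamma_1-\gamma_2)/4$. Differentiating $\gamma_c(x)=\tanh^2(\tfrac14\ln x)$ shows that $1/\eta=O(\chi/\delta)$. For each $W'$, list all intervals with endpoints in $c+\eta W'\mathbb Z$ and within distance $2W'$ of $c$.

For the correct $W'$, round $\Lambda_{\min}$ down and $\Lambda_0-\gamma_1W$ up to this grid. The resulting interval contains all eigenvalues except $\Lambda_0$, and has

$$g\ge\frac{\gamma_1-2\eta}{1+2\eta}\ge\gamma_2 .$$

It is therefore $\chi^{1+\delta/2}$-separating.

### 3. Final result

Run one sweep for every listed interval, abandoning any run that produces a zero vector. The cost bound holds for every run. Return the output with the largest $\langle\phi|\sigma|\phi\rangle$.

With probability at least $0.9$, this value is at least $\Lambda_0-\varepsilon'W$. The infidelity is then at most $\varepsilon'/\gamma\le\varepsilon$, since $\gamma\ge\gamma_c(2)>1/40$. This proves Theorem 1(b).

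## Appendix C: Quaternions and the Ramanujan bound

In this section we state the number-theoretic results that we use, and put them in operator form. Fix a prime $p\equiv1\pmod3$.

### 1. Known results

Let $\mathbb L=\mathbb Z+\mathbb Z\mathbf i+\mathbb Z\mathbf j+\mathbb Z\mathbf k$. The norm of a quaternion $a$ is $a\bar a$. For each odd prime $\ell$, fix an isomorphism $\mathbb L\otimes\mathbb Z_\ell\cong M_2(\mathbb Z_\ell)$, where $\mathbb Z_\ell$ denotes the $\ell$-adic integers. It identifies the norm with the determinant, and conjugation with the adjugate.

Let $G$ be the group of elements of $\mathbb L[1/p]$ whose norm is a power of $p$, modulo $\pm p^{\mathbb Z}$. For $m$ coprime to $2p$, let $G(m)$ be the kernel of the reduction $G\to PGL_2(\mathbb Z/m)$. We use three standard facts.

1. **Tree action** [16, 20]. The group $G$ acts transitively on the vertices of the $(p+1)$-regular tree. A base vertex has stabilizer $Q=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}/\pm1$. Its neighbors are its images under the elements of $\mathbb L$ of norm $p$.
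2. **Ramanujan bound** [16, 20]. Let $m$ be a multiple of $3$ coprime to $2p$. Every adjacency eigenvalue of the quotient of this tree by the congruence subgroup $G(m)$ either equals $\pm(p+1)$ or has modulus at most $2\sqrt p$.
3. **Strong approximation** [21]. For $m$ coprime to $2p$, the norm-one elements of $\mathbb L[1/p]$ map onto $SL_2(\mathbb Z/m)$.

### 2. Operator form

The group $Q$ acts simply transitively on the four lines of $\mathbb F_3^2$. Indeed, $\mathbf i,\mathbf j,\mathbf k$ square to $-1$, so they have no eigenvectors over $\mathbb F_3$.

Let $\Gamma\subset G$ be the stabilizer of the line $\infty=\mathbb F_3(1,0)^T$. Every coset of $Q$ contains exactly one element of $\Gamma$, so $\Gamma$ acts simply transitively on the tree. Let $\mathcal S\subset\Gamma$ consist of the elements represented by integer quaternions of norm $p$. This set has $p+1$ elements and is closed under inversion, and the tree is the Cayley graph of $(\Gamma,\mathcal S)$.

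**Lemma.** *Let $U$ be a finite-dimensional unitary representation of $\Gamma$ that is trivial on $G(m)$, for some multiple $m$ of $3$ coprime to $2p$. Suppose that $U(\Gamma)$ has no subgroup of index two. Then $\sum_{a\in\mathcal S}U(a)$ is Hermitian, equals $p+1$ on the invariant vectors, and has norm at most $2\sqrt p$ on their orthogonal complement.*

*Proof.* The quotient graph in fact 2 is the Cayley graph of $\Gamma/G(m)$. Every irreducible representation of this finite group occurs in its regular representation, so fact 2 applies to the eigenvalues of the sum. An eigenvector with eigenvalue $\pm(p+1)$ satisfies $U(a)v=\pm v$ for all $a\in\mathcal S$. The plus sign means that $v$ is invariant. The minus sign would give a subgroup of index two. ∎

## Appendix D: Volume-law principal components

We now prove Theorem 2. We first construct the tensor, then identify the representation that it generates.

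### 1. Exchange rule

The quaternion $1+\mathbf i+\mathbf j$ has norm $3$, and has rank one modulo $3$. We can choose its kernel and image independently by multiplying it by units on the right and on the left. This gives $b_0,b_1,b_2\in\mathbb L$ of norm $3$ such that, modulo $3$, $b_s$ has kernel $\infty$ and image $\mathbb F_3(s,1)^T$.

Modulo $3$, each $a\in\mathcal S$ is upper triangular with determinant one. It therefore maps the line through $(s,1)^T$ to the line through $(s',1)^T$, where $s'=s+t(a)$ for some $t(a)\in\mathbb F_3$. We claim that

$$a\,b_s=b_{s'}\,a'\qquad\text{for a unique }a'\in\mathcal S, \tag{D1}$$

with quaternions taken up to sign.

Modulo $3$, the image of $ab_s$ equals that of $b_{s'}$, and is annihilated by $\bar b_{s'}$. Hence $a'=\bar b_{s'}ab_s/3$ is an integer quaternion of norm $p$. Both $b_{s'}a'=ab_s$ and $b_{s'}$ have kernel $\infty$, so $a'$ fixes $\infty$. This proves the claim.

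With $\omega=e^{2\pi i/3}$, define an operator-valued matrix and a vector, both indexed by $\mathcal S$:

$$M_{aa'}=\sum_{s,s':\ ab_s=b_{s'}a'}|s'\rangle\langle s|,\qquad v_a=\omega^{t(a)}. \tag{D2}$$

For a word $w=s_1\dots s_n$, write $b_w=b_{s_1}\cdots b_{s_n}$. Iterating Eq. (D1) gives $ab_w=b_{w'}a_w$, for a word $w'$ and an element $a_w\in\mathcal S$. Let $M^{(j)}$ denote $M$ acting on qutrit $j$. Then

$$U_n(a)=\big(M^{(1)}\cdots M^{(n)}v\big)_a\qquad\text{satisfies}\qquad U_n(a)|w\rangle=\omega^{t(a_w)}|w'\rangle . \tag{D3}$$

### 2. Irreducibility

We show that $U_n$ extends to an irreducible representation of $\Gamma$ for every $n\ge0$.

Consider a matrix $g\in M_2(\mathbb Z_3)$ with $g_{21}\equiv0$ and $g_{22}\not\equiv0\pmod3$. It acts on $\mathbb Z_3$ by $g(x)=(g_{11}x+g_{12})/(g_{21}x+g_{22})$, and

$$g(x)-g(y)=\frac{(x-y)\det g}{(g_{21}x+g_{22})(g_{21}y+g_{22})}\in(x-y)(\det g)(1+3\mathbb Z_3). \tag{D4}$$

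This applies to all $b_w$ and to all elements of $\Gamma$. In particular, $\Gamma$ permutes $\mathbb Z/3^{n+1}$, and $G(3^{n+1})$ acts trivially.

Since $b_s(x)\equiv s\pmod3$, Eq. (D4) shows that $w\mapsto b_w(0)$ is a bijection from words of length $n$ onto $\mathbb Z/3^n$. It also gives $b_w(y)\equiv b_w(0)+3^ny\pmod{3^{n+1}}$. The vectors

$$|e_w\rangle=\frac1{\sqrt3}\sum_{y=0}^2\omega^{-y}\,|b_w(y)\bmod3^{n+1}\rangle$$

are therefore an orthonormal basis of the space $\mathcal E_n$ of functions on $\mathbb Z/3^{n+1}$ with $F(x+3^n)=\omega^{-1}F(x)$.

For $a\in\mathcal S$ we have $a(b_w(y))\equiv b_{w'}(y+t(a_w))\pmod{3^{n+1}}$. Thus $a$ maps $|e_w\rangle$ to $\omega^{t(a_w)}|e_{w'}\rangle$. By Eq. (D3), $U_n$ is the restriction of the permutation representation to $\mathcal E_n$.

By strong approximation, $\Gamma$ realizes every map $x\mapsto u^2x+z$ on $\mathbb Z/3^{n+1}$, with $u$ a unit. The space $\mathcal E_n$ is spanned by the characters $e^{2\pi ikx/3^{n+1}}$ with $k\equiv-1\pmod3$. Translations distinguish these characters, so every invariant subspace is spanned by a subset of them. The dilations permute them transitively, because the squares of units are exactly the residues congruent to $1$ modulo $3$. Hence $U_n$ is irreducible.

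Finally, the permutation group induced by $\Gamma$ is a $3$-group. If $g\in\Gamma$ acts trivially modulo $3^j$, Eq. (D4) and $p\equiv1\pmod3$ show that it shifts the three lifts of each residue cyclically. Then $g^3$ acts trivially modulo $3^{j+1}$. A $3$-group has no subgroup of index two, so the Lemma applies to every $U_n\otimes\overline{U_{n'}}$.

### 3. Final result

For $N=2n$, define

$$A=v^T\,M^{(1)T}\cdots M^{(n)T}\,M^{(n+1)}\cdots M^{(N)}\,\bar v, \tag{D5}$$

where the transpose acts on the bond indices only. This MPO has bond dimension $p+1$. The entries of $M$ are real, so reading both halves outward from the center gives

$$A=\sum_{a\in\mathcal S}U_n(a)\otimes\overline{U_n(a)} .$$

By Schur's lemma, the invariant subspace is spanned by $3^{-n/2}\sum_w|w\rangle|w\rangle$. The Lemma then gives Eq. (3). The operator $A+2\sqrt p\,\mathbb I$ is positive, has bond dimension at most $p+2$, and satisfies

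$$\frac{\Lambda_1}{\Lambda_0}\le\frac{4\sqrt p}{(1+\sqrt p)^2}=1-\gamma_c(p). \tag{D6}$$

Normalizing its trace proves Theorem 2(a).

For part (b), add to each site a label with values $L,R$ and projectors $P_L,P_R$. Use the repeated tensor

$$\begin{pmatrix}M^T\otimes P_L&M\otimes P_R\\0&M\otimes P_R\end{pmatrix},$$

with left boundary $(v^T,0)$ and right boundary $\binom{\bar v}{\bar v}$. On the label pattern $L^nR^{N-n}$, the MPO acts as $\sum_aU_n(a)\otimes\overline{U_{N-n}(a)}$. It vanishes on all other patterns. Irreducible representations of different dimensions are inequivalent, so an invariant vector occurs only for $n=N/2$. The Lemma gives the same gap bound and the same entanglement, proving Theorem 2(b).

## Appendix E: Computational hardness

In this section we prove Theorem 3. All three reductions start from one constraint problem.

### 1. Constraint problem

Consider a graph with edge set $E$ and maximum degree three. Each edge carries a bit, and each vertex lists the allowed patterns of its incident bits. A solution is an assignment allowed at every vertex.

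Any Boolean circuit gives such a problem. The wires are the edges, and the vertices are the inputs, the gates, the two-way copies, and an output required to equal $1$. Solutions correspond bijectively to satisfying inputs.

By the Valiant–Vazirani theorem [22], finding the solution under the promise that it is unique is NP-hard under randomized reductions. We assume this promise, and construct MPOs whose principal component reveals each bit of the solution through a single-site projector.

### 2. Hardness at the threshold

Assign to the edges distinct primes $\ell_e\equiv1\pmod{4p}$. By the prime number theorem for arithmetic progressions, we can take them of size $O(|E|\log|E|)$. Quadratic reciprocity makes $p$ a square modulo each $\ell_e$. Together with strong approximation, this shows that the image of $\Gamma$ under simultaneous reduction is

$$\prod_{e\in E}PSL_2(\mathbb F_{\ell_e}). \tag{E1}$$

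This product of nonabelian simple groups has no subgroup of index two.

For each edge, place a register $\mathbb C^{\ell_e+1}$ at each endpoint. Let $\Gamma$ act on both registers by permuting the points of the projective line over $\mathbb F_{\ell_e}$. On a register, let $P_0$ project onto the uniform vector, and let $P_1=\mathbb I-P_0$. Both projectors commute with the action.

The action is doubly transitive, so the invariant subspace of the two registers has dimension two. It is spanned by the normalized vectorizations $|\Phi_{e,0}\rangle$ and $|\Phi_{e,1}\rangle$ of $P_0$ and $P_1$. The vector $|\Phi_{e,x}\rangle$ lies in the range of $P_x\otimes P_x$. By Eq. (E1), the invariant subspace of all registers has the basis

$$|\Phi_x\rangle=\bigotimes_{e\in E}|\Phi_{e,x_e}\rangle,\qquad x\in\{0,1\}^E. \tag{E2}$$

Order the vertices arbitrarily, and let the registers at vertex $j$ form site $j$. Write $U^{(j)}(a)$ for the action on this site. Let $\Pi_j$ be the sum of $\bigotimes_{e\ni j}P_{x_e}$ over the allowed patterns at $j$. Define

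$$A=\sum_{a\in\mathcal S}\ \bigotimes_j\Pi_jU^{(j)}(a). \tag{E3}$$

This is a sum of $p+1$ product operators with efficiently computable rational entries. Each site has polynomial dimension. We make the dimensions equal by adding levels on which $A$ vanishes.

The projector $\Pi=\bigotimes_j\Pi_j$ commutes with the group action. It fixes $|\Phi_x\rangle$ if $x$ is a solution, and annihilates it otherwise. By the Lemma, the unique solution gives a simple eigenvalue $p+1$, and all other eigenvalues lie in $[-2\sqrt p,2\sqrt p]$. Equations (3) and (D6) follow as before, and the density operator has entries in $\mathbb Q(\sqrt p)$.

In the principal component, the projector $P_1$ on a register of edge $e$ has expectation value $x_e$. Estimates within $1/3$ therefore reveal the solution. This proves Theorem 3(a).

### 3. Qubits with constant bond dimension

We now use affine maps, in the spirit of Margulis's expanders [23]. The group $SL_3(\mathbb Z)\ltimes\mathbb Z^3$ is generated by the 18 maps $y_i\mapsto y_i\pm y_j$ ($i\ne j$) and $y_i\mapsto y_i\pm1$. It has Kazhdan's property (T) [24]. Hence there is an absolute constant $0<c<1$ such that, in every unitary representation $U$, the operator

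$$Y=\frac12\mathbb I+\frac1{36}\sum_{\text{generators }a}U(a)$$

equals one on the invariant vectors and has spectrum in $[0,1-c]$ on their complement.

Choose distinct primes $\ell_e$ of polynomial size, and give the registers of edge $e$ the basis $\mathbb F_{\ell_e}^3$. The action on this set is doubly transitive. By the Chinese remainder theorem and the surjectivity of $SL_3(\mathbb Z)\to SL_3(\mathbb Z/m)$, the group maps onto the product of its images modulo the $\ell_e$. The invariant vectors are therefore again given by Eq. (E2).

Add to each register a flag qubit on which the group acts trivially. In the definition of $\Pi_j$, replace $P_x$ by $P_x\otimes|x\rangle\langle x|$. Then $\Pi Y$ is positive, has a simple eigenvalue one, and has all other eigenvalues at most $1-c$. The flags of its principal component contain the solution.

Encode the three coordinates of each register in binary, with their digits interleaved. Let all operators vanish on strings with a coordinate at least $\ell_e$. The matrix elements of a generator are indicators of range conditions $y_i,y_i'<\ell_e$, of equalities for the unchanged coordinates, and of one equation

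$$y_i'=y_i\pm y_j-z\ell_e\qquad\text{or}\qquad y_i'=y_i\pm1-z\ell_e,\qquad z\in\{0,\pm1\}.$$

These conditions can be checked digit by digit, storing only $z$, a bounded carry, and a bounded number of further bits. The digits of $\ell_e$ are built into the site-dependent tensors. Each generator is thus an MPO of bounded bond dimension on a register. The same holds for $P_0$, which is constant on pairs of valid strings, and hence for $P_1$ and $\Pi_j$.

It follows that $\Pi Y$ has bond dimension at most an absolute constant $C$. The density operator $\sigma\propto(\Pi Y)^k$ has $\chi\le C^k$ and $\Lambda_1/\Lambda_0\le(1-c)^k$. Taking $k=O(\log(1/r))$ proves Theorem 3(b).

### 4. Qubits with growing bond dimension

Here a small-bias set [25] suffices. Place one qubit at each end of each edge, and group the qubits by vertex. Let $\Pi$ be the diagonal projector onto the allowed patterns. Each vertex has at most three qubits, so $\Pi$ has bond dimension at most two.

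Draw $n=\lceil|E|^{1/\delta}\rceil$ independent uniform strings $s^{(i)}\in\{0,1\}^E$, and set

$$A=\Pi\sum_{i=1}^n\prod_{e\in E}(Z_eZ_e')^{s_e^{(i)}},$$

where $Z_e,Z_e'$ are Pauli operators on the two qubits of edge $e$.

Consider an allowed basis state, and let $y\in\{0,1\}^E$ mark the edges whose two qubits disagree. Its eigenvalue is $\sum_i(-1)^{s^{(i)}\cdot y}$. Only the solution has $y=0$, and its eigenvalue is $n$. By Hoeffding's inequality and a union bound over $y\ne0$, all other eigenvalues have modulus at most $u=\lceil2\sqrt{n|E|}\rceil$, except with probability $2(2/e^2)^{|E|}$.

The density operator $\sigma\propto A+u\mathbb I$ then has an MPO representation with $\chi=2n+1$, and

$$\frac{\Lambda_1}{\Lambda_0}\le\frac{2u}n=O(\chi^{-1/2+\delta/2}).$$

For large instances this is at most $\chi^{-1/2+\delta}$. The principal component is the basis state that encodes the solution. This proves Theorem 3(c).
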